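# Sharp rates for information sharing between multiple related networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint network inference couples the networks of $J$ related individuals through a latent network on $P$ variables. The information sharing bound of Oates, Korkola, Gray and Mukherjee states that, under a joint regularity assumption, the error for an unobserved individual approaches its limit at some unspecified geometric rate in $J$. We first correct the value of that limit and replace the assumption by a necessary and sufficient condition. Our main result then determines the error for linear Gaussian dynamic Bayesian networks observed over short time courses, with no regularity assumption. As $P\to\infty$, the error follows an explicit function of $J/P^2$, uniformly in $J$. We also find the exact exponent of the excess error throughout the range $J\gg P^2$. This exponent passes through several regimes, and it differs from the classical fixed-dimension exponent.

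## 1. Introduction

Graphical models are often fitted to a panel of related units, such as patients or cell lines, each of which contributes few observations. The networks of the units need not coincide, but their similarity can be exploited. In *joint network inference* (JNI) this is done by treating each individual network as a noisy copy of a latent network [Werhli and Husmeier (2008), Penfold et al. (2012), Oates et al. (2014)].

Oates et al. (2014) measured the benefit by the error with which JNI estimates the network of an individual who contributes no data. Under an assumption called joint regularity, their theorem writes the error per edge as a constant plus a term $f(J)\le 2P^2\varepsilon^{J-1}$, for some $\varepsilon<1$. The dependence of $\varepsilon$ on the dimension, the heterogeneity and the design is left open, so the bound does not say how many individuals are needed. Moreover, joint regularity can fail for very simple dynamic Bayesian networks (DBNs), the class of models for which JNI was developed.

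This paper contributes the following:

- *General likelihoods.* We correct the limiting constant, replace joint regularity by identifiability, and identify the best possible $\varepsilon$. This preliminary step is an application of classical testing theory.
- *The limiting error curve.* For linear Gaussian DBNs we prove upper and lower bounds on $f(J)$ for all $P$ and $J$, with prefactors that do not depend on $P$. We obtain the exact limit of the error as $P\to\infty$, uniformly in $J$.
- *Exact exponents.* For the same models we determine $\log f(J)$, up to a factor $1+o(1)$, whenever $P\to\infty$ and $J/P^2\to\infty$. This yields a sharp threshold for the expected number of wrong latent edges and the asymptotic value of the best $\varepsilon$.

For a fixed finite set of hypotheses, the Bayes error exponent is the smallest pairwise Chernoff information [Chernoff (1952), Leang and Johnson (1997)]. Extensions to general losses and to polynomial prefactors are given by Moscarini and Smith (2002), Park and Lee (2026) and Cheng and Liu (2026). Those asymptotics concern $J\to\infty$ with $P$ fixed. We show that the fixed-$P$ exponent does not describe the range of $J$ in which the latent network is actually learned.

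The closest work in high dimensions is that of Ramesh, Murthy and Tyagi (2019, 2021). They recover a support of size $k$, common to many vectors in $\mathbb R^P$, from $n<k/2$ independent random measurements of each. When $n$ is at least polylogarithmic, they show that order $(k/n)^2\log P$ vectors are necessary and sufficient. The same quadratic scaling appears below. Here, however, the supports differ between individuals, $n$ is bounded, the regressors are generated by the unknown network, and the constants are exact. Zhu, Baron and Krzakala (2017) use the replica method in a different regime, with few vectors and many measurements. Kang and Hajek (2021) give Bhattacharyya lower bounds, using side information, for a single linear Gaussian network.

Section 2 treats general likelihoods. Section 3 states the main theorem and its consequences, and Section 4 discusses its scope. Proofs are in the appendices.

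## 2. Information sharing: The general case

### 2.1. Hierarchical model

We keep the setting of the original bound: a flat network prior, a known hyperparameter $0<\lambda<\infty$ and no in-degree restriction. Graphs are matrices in $\{0,1\}^{P\times P}$, with column $p$ listing the parents of variable $p$, and $\|\cdot\|$ is the entrywise $\ell_1$-norm. Put
$$q=\frac1{1+e^\lambda},\qquad h=1-q,\qquad \kappa=h-q,\qquad N=J-1\ge1 .$$
The latent network $G$ is uniform, and we write $g_e=2G_e-1$ for each entry $e$. Given $G$, the networks $G^1,\dots,G^J$ are independent, with probabilities proportional to $e^{-\lambda\|G^j-G\|}$. Equivalently, their entries are independent Bernoulli variables with means $\theta(G)_e=q+\kappa G_e$.

Individual $j\ge2$ contributes data $\mathbf Y^j$ with marginal likelihood $p(\cdot\mid G^j)$, and $\mathbf Y=(\mathbf Y^2,\dots,\mathbf Y^J)$. The JNI estimator of $G^1$ is $\mathbf A=\mathbb E(G^1\mid\mathbf Y)$. Thresholding $\mathbf A$ at $1/2$ gives a graph $\hat G^1$.

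For $\theta\in\Theta=[q,h]^{P\times P}$, let $Q_\theta$ be the density of the data from one individual whose network has independent Bernoulli$(\theta_e)$ entries. Write $Q_G=Q_{\theta(G)}$, and $Q_\theta^N$ for the $N$-fold product. In this notation, joint regularity requires $\int Q_GQ_{G'}<\int Q_{G'}^2$ for all $G\neq G'$.

### 2.2. The bound in fixed dimension

Let $m_e=\mathbb E(g_e\mid \mathbf Y)$. The mean squared error and the Bayes error per latent edge are
$$M=\frac1{P^2}\sum_e\mathbb E(1-m_e^2),\qquad B=\frac1{P^2}\sum_e\mathbb E\,\frac{1-|m_e|}2 ,$$
so that $2B\le M\le4B$. Define
$$f(J)=\frac{\kappa^2}2M,\qquad \varepsilon_*=\max_{G\ne G'}\ \min_{0\le u\le1}\int Q_G^{\,u}Q_{G'}^{\,1-u}.$$

**Proposition.** *For any likelihood the following hold.*

(a) *The errors of the two estimators are*
$$\mathbb E\frac{\|\mathbf A-G^1\|}{P^2}=2qh+f(J),\qquad \mathbb E\frac{\|\hat G^1-G^1\|}{P^2}=q+\kappa B. \tag{1}$$

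(b) *We have $f(J)\le 2^{P^2}\varepsilon_*^{N}$, and $f(J)^{1/N}\to\varepsilon_*$ as $J\to\infty$. Moreover, $f(J)\to0$ if and only if the laws $Q_G$ are distinct, and in that case $\varepsilon_*<1$.*

(c) *The $Q_G$ are distinct under joint regularity. If the individual laws $p(\cdot\mid G)$ are distinct, then so are the $Q_G$ for all but finitely many $\lambda$.*

*Proof.* See Appendix A. ∎

The published theorem gives $q$ as the limiting error of $\mathbf A$. By (1) that error is always at least $2qh>q$. The value $q$ is the limit for the thresholded estimator $\hat G^1$. We do not rely on the published proof.

## 3. Information sharing: DBNs

### 3.1. DBN formulation

Each individual provides $K\ge1$ time courses with $m\ge2$ time points, hence $n=K(m-1)$ transitions. For an individual with network $H$,
$$Y_p(k,t+1)=\sum_{i=1}^P\beta_{ip}Y_i(k,t)+\sigma\epsilon_p(k,t+1),\qquad \beta_{ip}\sim \mathcal N\Big(0,\frac{\tau^2H_{ip}}P\Big). \tag{2}$$
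The initial values $Y_p(k,1)$ are $\mathcal N(0,\nu)$ and the $\epsilon$'s are standard normal. Given $H$, the initial values, noise terms and coefficients are independent. Coefficients are shared by the time courses of one individual and are drawn afresh for each individual, so that only structure is shared. The factor $1/P$ keeps the variances bounded. The quantities $K$, $m$ and $\nu,\sigma,\tau,\lambda>0$ are fixed and known.

Index the transitions $(k,t)$, $t<m$, lexicographically by $r=1,\dots,n$. Define $x_p,y_p\in\mathbb R^n$ by $x_{pr}=Y_p(k,t)$ and $y_{pr}=Y_p(k,t+1)$. Integrating out the coefficients gives
$$p(Y\mid H)=p_0\prod_{p=1}^P\varphi(y_p;\Sigma_p),\qquad \Sigma_p=\sigma^2\mathbf I_n+\frac{\tau^2}P\sum_iH_{ip}x_ix_i^{T}. \tag{3}$$
Here $p_0$ is the density of the initial values and $\varphi(\cdot;\Sigma)$ is the $\mathcal N(0,\Sigma)$ density. The $p$th factor involves only column $p$ of $H$. Hence $Q_G$ factorizes in the same way, and *the columns of $G$ are independent given $\mathbf Y$.*

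Joint regularity fails for this model already when $m=2$. In that case
$$\int p(Y\mid H)\,p(Y\mid H')\,dY=\int p_0^2\prod_p\det\{2\pi(\Sigma_p+\Sigma_p')\}^{-1/2}\,dx ,$$
which is strictly decreasing in every entry of $H$. So the empty graph maximizes $G\mapsto\int Q_GQ_{G'}$, whatever $G'$ may be.

### 3.2. Information per edge

For $\theta\in\Theta$ define a variance profile, and a signal-to-noise ratio for each transition $r=(k,t)$, by
$$v_p(1)=\nu,\qquad v_p(t+1)=\sigma^2+\frac{\tau^2}P\sum_i\theta_{ip}v_i(t),\qquad a_{ipr}=\frac{\tau^2v_i(t)}{v_p(t+1)}. \tag{4}$$
Abbreviating $a_r=a_{ipr}$, set
$$\alpha_{ip}(\theta)=\frac12\Big(\sum_ra_r\Big)^2+\frac12\sum_ra_r^2+2\cdot\mathbf 1_{i=p}\sum_{r:\,t\ge2}a_{r-1}a_r,\qquad I_{ip}(\theta)=\alpha_{ip}(\theta)+\frac12\sum_ra_r^2 .$$
As shown in Lemma 2, $I_{ip}/P^2$ is asymptotically the Fisher information about $\theta_{ip}$ in one individual. The part $\alpha_{ip}$ is specific to the parent $i$. The remainder comes from the variance of the target $p$, to which all its parents contribute.

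When $\theta\equiv1/2$, the $a_r$ do not depend on the edge. With these values put
$$\alpha=\frac12\Big(\sum_ra_r\Big)^2+\frac12\sum_ra_r^2,\qquad \rho=\frac{\sum_ra_r^2}{2\alpha}\in\Big(0,\frac12\Big].$$
For example, if $\nu=\sigma^2+\tau^2\nu/2$, then $\alpha=\tau^4n(n+1)/2$ and $\rho=1/(n+1)$. Finally let
$$s=\frac{N\kappa^2\alpha}{8P^2},\qquad s_e(G)=\frac{N\kappa^2I_e(\theta(G))}{8P^2},\qquad \Gamma=\frac1{P^2}\sum_e\mathbb E\,e^{-s_e(G)} .$$
The quantity $\Gamma$ involves only the recursion (4) on a uniform random graph.

### 3.3. A sharp information sharing bound

Let $\zeta$ be a standard normal variable and $\Phi$ its distribution function.

**Theorem.** *For the DBN (2) the following hold.*

(i) *There are constants $c,C>0$ such that, for all $P\ge1$ and $J\ge2$,*
$$\tfrac12\kappa^2e^{-Cs}\le f(J)\le2\kappa^2e^{-cs}.$$

(ii) *As $P\to\infty$, uniformly in $J\ge2$,*
$$f(J)=\frac{\kappa^2}2\Big\{1-\mathbb E\tanh\big(2s+\sqrt{2s}\,\zeta\big)\Big\}+o(1),\qquad B=\Phi\big(-\sqrt{2s}\big)+o(1).$$

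(iii) *If $P\to\infty$ and $s\to\infty$, at any relative rate, then*
$$f(J)=e^{o(s)}\Big\{\min\big(e^{-s},\,Pe^{-2s}\big)+\Gamma\Big\}. \tag{5}$$
*If also $s=o(P)$, then $\Gamma=e^{-(1+\rho)s+o(s)}$.*

*Proof.* See Appendices B and C. ∎

Thus the error of JNI falls from the baseline $1/2$ to the oracle value $2qh$ on the scale $J\asymp P^2/(\kappa^2\alpha)$. In the example above $s$ is proportional to $(J-1)n(n+1)$. Doubling the data per individual is then worth three to four times as many individuals.

### 3.4. Regimes of the exponent

**Corollary 1.** *Let $P\to\infty$ and $J\sim8\gamma P^2\log P/(\kappa^2\alpha)$, with $\gamma>0$ fixed. Then $f(J)=P^{-E(\gamma)+o(1)}$, where*
$$E(\gamma)=\begin{cases}\gamma,&\gamma\le1,\\ 2\gamma-1,&1\le\gamma\le1/(1-\rho),\\ (1+\rho)\gamma,&\gamma\ge1/(1-\rho).\end{cases}$$
*Put $\gamma_*=\max\{3/2,\,2/(1+\rho)\}$. The expected number $P^2B$ of wrong latent edges tends to $0$ if $\gamma>\gamma_*$, and to $\infty$ if $\gamma<\gamma_*$.*

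In the first regime each parent set contains many errors, and the variance of the target is of no help in locating them. In the second, the dominant error exchanges a true parent for a false one, which leaves that variance essentially unchanged. In the third, isolated errors dominate. For still larger $J$ the error is driven by atypical latent networks, as the next result shows. Write $I_{\min}=\min_{G,e}I_e(\theta(G))$.

**Corollary 2.** *As $P\to\infty$,*
$$-\log\varepsilon_*=\frac{\kappa^2\{I_{\min}+o(1)\}}{8P^2},\qquad \limsup I_{\min}<(1+\rho)\alpha .$$
*If $\tau^2h\kappa\ge q$, then $I_{\min}\to\frac12(\sum_ra_r^*)^2+\sum_r(a_r^*)^2$. Here $\bar v(1)=\nu$, $\bar v(t+1)=\sigma^2+\tau^2h\bar v(t)$ and*
$$a^*_{(k,1)}=\frac{\tau^2\nu}{\bar v(2)},\qquad a^*_{(k,t)}=\frac{\tau^2\{\sigma^2+\tau^2q\bar v(t-1)\}}{\bar v(t+1)}\quad(t\ge2).$$

Both corollaries are proved in Appendix D. In particular, the general bound $2^{P^2}\varepsilon_*^N$ is uninformative until $J$ is of order $P^4$, although its exponent is optimal.

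## 4. Discussion

We have determined how quickly JNI gains from additional individuals when each is observed briefly and the network is large. Because $\hat G^1$ is the Bayes rule for Hamming loss, the lower bounds on $B$ apply to every estimator of the unobserved network.

The Proposition covers all likelihoods, whereas the Theorem concerns the model (2). That model has a Gaussian coefficient prior and no interaction terms. It differs in these respects from the $g$-prior model used in the experiments of Oates et al. (2014). We have also kept $n$ fixed and, as in the original bound, imposed no in-degree restriction. Growing $n$ and sparse network priors would require a separate analysis.

## Appendix A: Proof of Proposition

(a) Given $\mathbf Y$, the entry $G^1_e$ is Bernoulli with mean $\mathbf A_e=(1+\kappa m_e)/2$. The conditional errors of the two estimators are therefore $2\mathbf A_e(1-\mathbf A_e)=(1-\kappa^2m_e^2)/2$ and $(1-\kappa|m_e|)/2$. Since $(1-\kappa^2)/2=2qh$ and $(1-\kappa)/2=q$, (1) follows.

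(b) Let $G'$ be a posterior draw, independent of $G$ given $\mathbf Y$. Then $1-m_e^2=2\,\mathbb P(G_e\ne G'_e\mid\mathbf Y)$, so
$$M\le2\,\mathbb P(G\ne G')\le2^{1-P^2}\sum_{G\ne G'}\int\min(Q_G^N,Q_{G'}^N)\le2^{1+P^2}\varepsilon_*^N .$$
Conversely, take any $G\ne G'$ and consider an entry at which they differ. This gives
$$B\ge P^{-2}\,2^{-P^2}\int\min(Q_G^N,Q_{G'}^N).$$
By the theorem of Chernoff (1952), the $N$th root of the integral tends to $\min_{0\le u\le 1}\int Q_G^uQ_{G'}^{1-u}$. This limit is less than one if $Q_G\ne Q_{G'}$. If $Q_G=Q_{G'}$, the integral equals one for every $N$.

(c) The equality $Q_G=Q_{G'}$ contradicts the strict inequality in joint regularity. Next, suppose an event has different probabilities under $p(\cdot\mid G)$ and $p(\cdot\mid G')$. The difference of its probabilities under $Q_G$ and $Q_{G'}$ is a polynomial in $\kappa$ that is nonzero at $\kappa=1$. It therefore has finitely many roots. ∎

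## Appendix B: Local behavior of the DBN likelihood

Constants may depend on the fixed parameters and on any stated bound for the size of an index set. They never depend on $P$, $N$ or $\theta$. We write $X=O_*(b)$ if $X/b$ is bounded in $L^u$ for every finite $u$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\mathbb P_G$ is probability given $G$.

Let $b(\theta)=P^{-1/2}+\max_p|P^{-1}\sum_i\theta_{ip}-1/2|$. Induction in (4) gives three facts about the quantities $v_p(t)$, $a_{ipr}$, $\alpha_{ip}$ and $I_{ip}$:

- They are bounded above and below by positive constants.
- They lie within $O(b(\theta))$ of their values at $\theta\equiv1/2$.
- They move by $O(1/P)$ when one entry of $\theta$ is changed.

By Hoeffding's inequality,
$$\mathbb P\{b(\theta(G))>P^{-1/2}+x\}\le2Pe^{-2Px^2}. \tag{6}$$

Formulas (2) and (3) make sense for $H\in[0,1]^{P\times P}$. For a fixed target $p$,
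$$\frac{\partial\log p(Y\mid H)}{\partial H_{lp}}=\frac{U_l}P,\qquad U_l=\frac{\tau^2}2\big\{(x_l^T\Sigma_p^{-1}y_p)^2-x_l^T\Sigma_p^{-1}x_l\big\}. \tag{7}$$

Put $z_p=\operatorname{chol}(\Sigma_p)^{-1}y_p$, where $\operatorname{chol}$ is the lower Cholesky factor. Row $r$ of this factor depends only on $H$, the initial values and the responses before transition $r$. The change of variables from $y$ to $z$ is therefore triangular. By (3), the $z_p$ are independent standard normal vectors, independent of $H$ and of the initial values.

Let $\omega_p$ consist of $z_p$, the initial values of variable $p$ and column $p$ of $H$. The data are a function of $\omega_1,\dots,\omega_P$, and these are independent under $Q_\theta$. Define $\xi_{pr}=\nu^{-1/2}Y_p(k,1)$ if $r=(k,1)$, and $\xi_{pr}=z_{p,r-1}$ otherwise. Each $\xi_p$ is a standard normal vector. Let $V_p$ and $D_p$ be the diagonal $n\times n$ matrices with entries $v_p(t)$ and $v_p(t+1)$ at $r=(k,t)$.

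The first lemma is a quantitative form of the mean-field decoupling familiar from randomly coupled dynamics [Sompolinsky, Crisanti and Sommers (1988)].

**Lemma 1.** *Let $H$ have independent Bernoulli$(\theta_e)$ entries, $\theta\in\Theta$, except that one entry may be fixed at a number in $[0,1]$.*

(a) *Each of $x_p-V_p^{1/2}\xi_p$, $\;y_p-D_p^{1/2}z_p$ and $\Sigma_p-D_p$ is $O_*(P^{-1/2})$.*

(b) *Resample the Gaussian part of $\omega_l$, and replace column $l$ of $H$ by an independent vector with any law on $[0,1]^P$. For $p\ne l$, this changes $x_p$, $y_p$ and $\Sigma_p$ by $O_*(1/P)$.*

(c) *Let $F$ and $F'$ be polynomials with bounded degrees and coefficients in the entries of $(x_p,y_p,\Sigma_p^{-1})$, where $p$ ranges over two disjoint sets of bounded size. Then $\operatorname{Cov}(F,F')=O(1/P)$.*

*Proof.* Write $\Sigma=\mathsf C\mathsf C^T$ with $\mathsf C=\operatorname{chol}(\Sigma)$. Then $\mathsf C^{-1}\,d\Sigma\,\mathsf C^{-T}$ is the sum of the lower triangular matrix $\mathsf C^{-1}d\mathsf C$ and its transpose. Integrating along a segment gives, for $\Sigma,\Sigma'\succeq\sigma^2\mathbf I$,
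$$|\operatorname{chol}(\Sigma)-\operatorname{chol}(\Sigma')|\le\sigma^{-2}(|\Sigma|+|\Sigma'|)^{1/2}|\Sigma-\Sigma'| . \tag{8}$$

We use induction on $r$, for all variables and all moment orders at once. The first $r$ coordinates of the $x_i$ determine the leading $r\times r$ block of $\Sigma_p$. That block determines $y_{pr}=(\operatorname{chol}(\Sigma_p)z_p)_r$. In turn, $x_{p,r+1}$ is either $y_{pr}$ or an initial value, for which all the claims are immediate.

Since $|y_{pr}|\le(\Sigma_p)_{rr}^{1/2}|z_p|$, the induction first shows that $x_p$, $y_p$ and $\Sigma_p$ are $O_*(1)$ for any law of $H$. For (a), put $x_i^\circ=V_i^{1/2}\xi_i$ and write
$$\Sigma_p-D_p=\frac{\tau^2}P\sum_iH_{ip}(x_ix_i^T-x_i^\circ x_i^{\circ T})+\frac{\tau^2}P\sum_i(H_{ip}x_i^\circ x_i^{\circ T}-\theta_{ip}V_i).$$
The leading block of the first term is $O_*(P^{-1/2})$ by the induction hypothesis. The summands of the second are independent with bounded moments, and all but at most one are centered. So the second term is also $O_*(P^{-1/2})$. Now (8) and Hölder's inequality give the claim for $y_{pr}$.

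For (b), the summand $i=l$ of $\Sigma_p$ changes by $O_*(1/P)$. By the induction hypothesis, the leading block of each other summand changes by $O_*(P^{-2})$. Again (8) completes the step.

For (c), note that matrix inversion is bounded and Lipschitz on $\{\Sigma\succeq\sigma^2\mathbf I\}$. Let $F^{(l)}$ be $F$ with $\omega_l$ resampled. The martingale differences of $F$ are $\mathbb E(F-F^{(l)}\mid\omega_1,\dots,\omega_l)$. As in the Efron–Stein inequality, it follows that
$$|\operatorname{Cov}(F,F')|\le\sum_l\|F-F^{(l)}\|_{L^2}\,\|F'-F'^{(l)}\|_{L^2}.$$
By (b), boundedly many terms are $O(1/P)$ and the others are $O(P^{-2})$. ∎

Fix $p$ and abbreviate $a_r=a_{lpr}$ and $z_r=z_{pr}$. By Lemma 1(a), $U_l=T_l^\circ+W_l+O_*(P^{-1/2})$, where
$$T_l^\circ=\sum_r\Big\{\frac{a_r}2(\xi_{lr}^2-1)(z_r^2-1)+\sqrt{a_r}\,\xi_{lr}z_rS_{r-1}\Big\},\qquad W_l=\sum_r\frac{a_r}2(z_r^2-1),$$
and $S_r=\sum_{r'\le r}\sqrt{a_{r'}}\,\xi_{lr'}z_{r'}$. Both are sums of martingale differences in $r$, also when $l=p$. Matching increments shows that $\mathbb ET_l^\circ W_{l'}=0$ for all $l,l'$, and that
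$$\mathbb E(T_l^\circ)^2=\sum_ra_r^2+\sum_ra_r\,\mathbb E(\xi_{lr}^2S_{r-1}^2)=\alpha_{lp}(\theta).$$
For the last equality, $\mathbb E(\xi_{lr}^2S_{r-1}^2)=\sum_{r'<r}a_{r'}$, with an extra term $2a_{r-1}$ when $\xi_{lr}=z_{r-1}$.

If $l\ne p$, then $T_l^\circ$ has mean zero given all the $\omega$'s other than $\omega_l$. Hence distinct $T_l^\circ$ are orthogonal. Consequently,
$$\mathcal I_\theta(\delta):=\mathbb E\Big\{\sum_l\delta_l(T_l^\circ+W_l)\Big\}^2=\sum_l\alpha_{lp}(\theta)\delta_l^2+\frac12\sum_r\Big(\sum_l\delta_la_{lpr}\Big)^2. \tag{9}$$

**Lemma 2.** *Let $\theta,\theta'\in\Theta$ differ only at entries $(l,p)$ with $l$ in a set $\Delta$ of bounded size. Put $\delta_l=\theta'_{lp}-\theta_{lp}$ and $L=Q_{\theta'}/Q_\theta$. Under $Q_\theta$,*
$$\log L=\frac1P\sum_l\delta_l(T_l^\circ+W_l)+O_*(P^{-3/2}),$$
$$\mathbb E\log L=-\frac{\mathcal I_\theta(\delta)}{2P^2}+O(P^{-5/2}),\qquad \mathbb E\sqrt L=1-\frac{\mathcal I_\theta(\delta)}{8P^2}+O(P^{-5/2}).$$

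*Proof.* Let $H^w$ be $H$ with its entries in $\Delta\times\{p\}$ replaced by $w$. Let $\pi$ and $\pi'$ be the laws of these entries under $\theta$ and $\theta'$. Then $L=\mathbb E(\tilde L\mid Y)$, where
$$\tilde L=\frac{\sum_w\pi'(w)\,p(Y\mid H^w)}{\sum_w\pi(w)\,p(Y\mid H^w)} .$$
Both $\tilde L$ and $L$ lie between $(q/h)^{|\Delta|}$ and $(h/q)^{|\Delta|}$.

Put $R=1+|y_p|+\sum_{l\in\Delta}|x_l|$. As $w$ ranges over $[0,1]^\Delta$ with $Y$ fixed, $U_l$ is $O(R^4)$ and varies by $O(R^6/P)$. By (7), on $\{R^4\le P\}$ the ratio $p(Y\mid H^w)/p(Y\mid H^0)$ is bounded above and below, and it equals $1+P^{-1}\sum_lw_lU_l+O(R^8/P^2)$. Therefore
$$\tilde L=1+\frac1P\sum_l\delta_lU_l+O(R^8/P^2).$$
This also holds on $\{R^4>P\}$, because $\tilde L$ is bounded.

Replacing $\Sigma_p$ by $D_p$ in $U_l$ gives a function of $Y$ alone. By Lemma 1(a), it is within $O_*(P^{-1/2})$ of both $U_l$ and $T_l^\circ+W_l$. Conditional expectation contracts $L^u$-norms, so
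$$L-1=\frac1P\sum_l\delta_l(T_l^\circ+W_l)+O_*(P^{-3/2}).$$
Thus $\mathbb E(L-1)^2=\mathcal I_\theta(\delta)/P^2+O(P^{-5/2})$ and $\mathbb E|L-1|^3=O(P^{-3})$. Since $\mathbb EL=1$ and $L$ is bounded away from $0$ and $\infty$, Taylor's theorem gives the three claims. ∎

We next construct a test for each edge that is insensitive to the other parents of its target. It is based on a centered version of the quadratic statistic of Ramesh, Murthy and Tyagi (2019). To control tails we use the influence function of Catoni (2012), $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. This function is odd and satisfies
$$e^{\psi(x)}\le1+x+x^2/2,\qquad|\psi(x)-x|\le|x|^3/6. \tag{10}$$

**Lemma 3.** *Fix $p$. There are statistics $Z_i$, $i\ne p$, that depend only on $\mathbf Y$ and on the columns of $G$ other than $p$. There is also a set $\mathcal T_p$ of graphs, with $\mathbb P(G\notin\mathcal T_p)=O(P^{-k})$ for every $k$, on which $b(\theta(G))\le2P^{-1/3}$. As $P\to\infty$ the following hold, uniformly in $N$, in the indices and in $G\in\mathcal T_p$.*

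(a) *Let $\theta\in\Theta$ differ from $\theta(G)$ only in boundedly many entries of column $p$. Under $Q_\theta^N$,*
$$\mathbb EZ_i=\frac{4s}\kappa\Big(\theta_{ip}-\frac12\Big)+o(s),\qquad\operatorname{Var}Z_i=2s+o(s),$$
*and the standardized $Z_i$ is asymptotically normal if $N\to\infty$.*

(b) *Let $\mathcal E_i=\{g_{ip}Z_i\le0\}$. For $\Delta$ of bounded size with $p\notin\Delta$,*
$$\mathbb P_G\Big(\bigcap_{i\in\Delta}\mathcal E_i\Big)\le e^{-|\Delta|s+o(s)}.$$

*Proof.* Let $\theta^0$ be $\theta(G)$ with column $p$ set to $1/2$. Let $D$ be the matrix $D_p$ computed at $\theta\equiv1/2$, and put $\Psi=D^{-1}y_py_p^TD^{-1}-D^{-1}$. For one individual define
$$\tilde T_i=\frac{\tau^2}2\operatorname{tr}\big\{(x_ix_i^T-\mathbb E_{\theta^0}x_ix_i^T)\Psi\big\},\qquad T_i=\tilde T_i-\mathbb E_{\theta^0}\tilde T_i .$$
Set $Z_i=\sum_{j=2}^J\psi\{\kappa T_i^j/(2P)\}$, where $T_i^j$ is $T_i$ computed from $\mathbf Y^j$.

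Let $\theta$ agree with $\theta^0$ outside column $p$, so that $b(\theta^0)\le b(\theta)$. By Lemma 1(a), both $\tilde T_i$ and $T_i$ equal $T_i^\circ+O_*(b(\theta))$. Hence
$$T_i=O_*(1),\qquad\mathbb E_\theta T_iT_l=\alpha\mathbf 1_{i=l}+O(b(\theta)). \tag{11}$$

The mean $\mu_i(\theta)=\mathbb E_\theta T_i$ is affine in each $\theta_{lp}$. By (7) its slope is
$$\frac1P\int_0^1\mathbb E^{(w)}(\tilde T_iU_l)\,dw,$$
where $\mathbb E^{(w)}$ is expectation under $\theta$ with $H_{lp}$ fixed at $w$. For $l=i$, Lemma 1(a) shows that the slope is $\{\alpha+O(b(\theta))\}/P$.

For $l\ne i$, the matrix $\Psi U_l$ involves only the variables $l$ and $p$. By Lemma 1(c), its entries have covariance $O(1/P)$ with those of $x_ix_i^T$. By Lemma 1(b), applied to $\omega_p$, we also have $\mathbb E^{(w)}x_ix_i^T-\mathbb E_{\theta^0}x_ix_i^T=O(1/P)$. So the slope is $O(P^{-2})$ for $l\ne i$.

Let $\bar\mu_i$ be the value of $\mu_i$ at $\theta(G)$ with entry $(i,p)$ reset to $1/2$. Given the other columns, $\bar\mu_i$ is a function of $P-1$ independent signs. It has mean $\mu_i(\theta^0)=0$, and each sign changes it by $O(P^{-2})$. The bounded differences inequality gives
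$$\mathbb P(|\bar\mu_i|>P^{-4/3})\le2e^{-cP^{1/3}}.$$
Let $\mathcal T_p$ be the set on which $b(\theta(G))\le2P^{-1/3}$ and all $|\bar\mu_i|\le P^{-4/3}$. With (6), this set has the stated probability. For $G\in\mathcal T_p$ and $\theta$ as in (a), the slope estimates give
$$\mathbb E_\theta T_i=\Big(\theta_{ip}-\frac12\Big)\frac\alpha P+O(P^{-4/3}). \tag{12}$$

Part (a) follows from (10)–(12) and Lyapunov's theorem. For (b), the probability is at most $\mathbb E\exp(-\sum_{i\in\Delta}g_{ip}Z_i)$. By (10)–(12), this is at most
$$\Big[\mathbb E\prod_{i\in\Delta}\Big(1-\frac{\kappa g_{ip}T_i}{2P}+\frac{\kappa^2T_i^2}{8P^2}\Big)\Big]^N=\Big[1-|\Delta|\frac{\kappa^2\alpha}{8P^2}+o(P^{-2})\Big]^N. \qquad ∎$$

The last lemma is cruder, but it holds for every $P$. Let $G^\Delta$ denote $G$ with the entries in $\Delta\times\{p\}$ flipped.

**Lemma 4.** *There is $c>0$ such that $B\le e^{-cs}$ and, for all $G$ and all $\Delta$,*
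$$\Big(\int\sqrt{Q_GQ_{G^\Delta}}\Big)^N\le e^{-c|\Delta|s}.$$

*Proof.* Put $X_i=\{Y_i(1,1)^2-\nu\}Y_p(1,2)^2-\tau^2\nu^2/P$. Conditioning on the initial values gives $\mathbb E_GX_i=g_{ip}\mu$, with $\mu=\kappa\tau^2\nu^2/P$. Also $\mathbb E_GX_i^2\le C_0$ for a constant $C_0$. By (10), the sign of $\sum_j\psi(\mu X_i^j/C_0)$ differs from $g_{ip}$ with probability at most $\{1-\mu^2/(2C_0)\}^N$. This proves the first claim.

The means of $X=\sum_{i\in\Delta}g_{ip}X_i$ under $Q_G$ and $Q_{G^\Delta}$ differ by $2\mu|\Delta|$. The sum $\sum_{i\in\Delta}g_{ip}\{Y_i(1,1)^2-\nu\}$ has fourth moment $O(|\Delta|^2)$, so $X$ has second moment $O(|\Delta|)$ under both laws. By the Cauchy–Schwarz inequality,
$$(2\mu|\Delta|)^2\le4\big(\mathbb E_GX^2+\mathbb E_{G^\Delta}X^2\big)\Big(1-\int\sqrt{Q_GQ_{G^\Delta}}\Big),$$
which proves the second claim. ∎

## Appendix C: Proof of Theorem

We work with $M=2f(J)/\kappa^2$ and $B$. By symmetry, all off-diagonal entries contribute equally to each of these averages, and so do all columns. The diagonal contributes at most $1/P$.

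### C.1. Part (i)

Lemma 4 gives $M\le4B\le4e^{-cs}$. For the lower bound, reveal all entries of $G$ except $e$, and let $Q,Q'$ be the two remaining densities. The expected posterior variance of $g_e$ is then
$$\int\frac{2Q^NQ'^N}{Q^N+Q'^N}\ge\Big(\int\sqrt{QQ'}\Big)^{2N}\ge\exp\Big(N\int Q\log\frac{Q'}Q\Big)\ge e^{-Cs}.$$
The three steps use the Cauchy–Schwarz inequality, Jensen's inequality and Lemma 2.

### C.2. Part (ii)

The claimed limits of $M$ and $B$ are the Bayes risks for a uniform sign $g$ observed through $\sqrt{2s}\,g+\zeta$. They are continuous in $s$ and decrease to $0$ from $1$ and $1/2$, respectively. Also $M\le1$ and $B\le1/2$, and both are nonincreasing in $J$. It therefore suffices to treat sequences with $s\to s_0\in(0,\infty)$.

*Upper bound.* The columns of $G$ are independent given $\mathbf Y$, so revealing the other columns does not change the Bayes risks for column $p$. We may thus bound those risks by the risks of $\tanh Z_i$ and $\operatorname{sign}Z_i$. By Lemma 3(a), $Z_i$ is asymptotically $\mathcal N(2s_0g_{ip},2s_0)$, uniformly over $G\in\mathcal T_p$. These two rules are the Bayes rules in that scalar model, which gives the upper bounds.

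*Lower bound.* We use Le Cam's method of limit experiments. Fix $\ell$ and a set $\Lambda$ of $\ell$ indices other than $p$, and reveal $G$ outside $\Lambda\times\{p\}$. Let $\theta$ be $\theta(G)$ with the hidden entries set to $1/2$. By (6), we may assume $b(\theta)=o(1)$.

For $w\in\{\pm1\}^\Lambda$, let $L_w$ be the likelihood ratio of the hidden signs $w$ against $Q_\theta^N$. Apply Lemma 2 with $\delta=\kappa w/2$, together with (9) and Lyapunov's theorem. Under $Q_\theta^N$, the vector $(\log L_w)_w$ converges to a Gaussian vector with covariances
$$2s_0\Big\{\sum_lw_lw_l'+\rho\Big(\sum_lw_l\Big)\Big(\sum_lw_l'\Big)\Big\}$$
and means equal to minus half the variances. These are the log likelihood ratios, against pure noise, of the observations
$$X_l=\sqrt{2s_0}\,w_l+\zeta_l\quad(l\in\Lambda),\qquad X_0=\sqrt{2s_0\rho}\,\sum_lw_l+\zeta_0 ,$$
where the $\zeta$'s are independent standard normal variables.

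Each Bayes risk is the $Q_\theta^N$-expectation of a continuous function of $(L_w)$ that is dominated by their average. The $L_w$ and their limits have mean one, so the $L_w$ are uniformly integrable. Hence the Bayes risks converge to those of the Gaussian model.

It remains to remove $X_0$. The $w_l$ are independent given $X=(X_l)_{l\in\Lambda}$, and $\sum_lw_l$ takes $\ell+1$ values. The conditional mutual informations therefore satisfy
$$\sum_l\mathrm{MI}(w_l;X_0\mid X)\le\mathrm{MI}(w;X_0\mid X)\le\log(\ell+1).$$
By Pinsker's inequality,
$$\frac1\ell\sum_l\mathbb E\{\mathbb E(w_l\mid X,X_0)-\mathbb E(w_l\mid X)\}^2\le\frac{2\log(\ell+1)}\ell .$$
So the effect of $X_0$ on either risk vanishes as $\ell\to\infty$. This proves (ii).

### C.3. Part (iii)

By (6), $b(\theta(G))\to0$ in probability. Hence
$$\Gamma\ge e^{-(1+\rho)s-o(s)}. \tag{13}$$
Since $\rho\le1/2$, terms of size $O(e^{-2s})$ are negligible in (5).

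If $s=o(P)$, choose $x\to0$ in (6) with $Px^2/(s+\log P)\to\infty$. Outside an event of probability $O(e^{-2s})$, every $s_e(G)$ is then at least $(1+\rho)s-o(s)$. With (13), this proves the assertion about $\Gamma$.

To prove (5), we may pass to a subsequence along which $s/\log P\to\gamma\in[0,\infty]$. Fix $p$. For a nonempty set $\Delta$ of bounded size, put
$$\delta_l=-\kappa g_{lp}\mathbf 1_{l\in\Delta},\qquad s_\Delta=\frac{N\,\mathcal I_{\theta(G)}(\delta)}{8P^2}.$$
By (9), $s_\Delta$ is of order $s$ uniformly in $G$, and $s_{\{l\}}=s_{lp}(G)$. Since $\alpha_{lp}\ge\frac23I_{lp}$, (9) also gives
$$s_\Delta\ge\min_{l\in\Delta}s_{lp}(G). \tag{14}$$
For $G\in\mathcal T_p$ it gives
$$s_\Delta\ge|\Delta|s-o(s),\qquad s_{\{l\}}\ge(1+\rho)s-o(s). \tag{15}$$

*Upper bound for $\gamma\le1$.* Use the rule $\operatorname{sign}Z_i$, as in C.2. Lemma 3(b) gives
$$B\le e^{-s+o(s)}+O(1/P)=e^{-s+o(s)}.$$
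In this range $\min(e^{-s},Pe^{-2s})=e^{-s+o(s)}$, as required.

*Upper bound for $\gamma>1$.* Form $G'$ from $G$ by redrawing column $p$ from its posterior, independently of $G$ given $\mathbf Y$. Let $\hat\Delta$ be the set of indices at which the two columns differ. Then $M=2\,\mathbb E|\hat\Delta|/P$, and $(\mathbf Y,G')$ has the same law as $(\mathbf Y,G)$.

Put $L=Q^N_{G^\Delta}/Q^N_G$. The posterior probability of column $p$ of $G^\Delta$ is at most $L/(1+L)\le\sqrt L$. Therefore
$$\mathbb P_G(\hat\Delta=\Delta)\le\Big(\int\sqrt{Q_GQ_{G^\Delta}}\Big)^N. \tag{16}$$
For $\Delta$ of bounded size, Lemma 2 bounds the right side by $e^{-s_\Delta+o(s)}$, uniformly in $G$.

Suppose first that $\gamma<\infty$, and choose an integer $k$ with $k(1-1/\gamma)>2$. By Lemma 3, the probability that at least $k$ of the events $\mathcal E_i$ occur is at most
$$P^ke^{-ks+o(s)}+\mathbb P(G\notin\mathcal T_p)=O(e^{-2s}).$$
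The same holds with $G'$ in place of $G$, and the statistics $Z_i$ are the same for both graphs. If $i\in\hat\Delta$ and $i\ne p$, then $\mathcal E_i$ occurs for $G$ or for $G'$. So $|\hat\Delta|<2k$ outside an event of probability $O(e^{-2s})$. By (15) and (16),
$$M\le e^{o(s)}\Big\{e^{-(1+\rho)s}+\sum_{d=2}^{2k}P^{d-1}e^{-ds}\Big\}+O(e^{-2s}).$$
Since $Pe^{-s}\le1$ eventually, this and (13) give the upper bound in (5).

Now suppose that $\gamma=\infty$. By (16) and Lemma 4, for a large enough fixed $k$,
$$\mathbb P(|\hat\Delta|>k)\le\sum_{d>k}P^de^{-cds}=O(e^{-2s}).$$
There are $e^{o(s)}$ sets of size at most $k$. Thus (14) and (16) give
$$M\le e^{o(s)}\sum_l\mathbb E\,e^{-s_{lp}(G)}+O(e^{-2s})=e^{o(s)}\,\Gamma .$$

*A change of measure.* Let $1\le|\Delta|\le2$, and let $\mathcal L_\Delta$ be the event that $G^\Delta$ has strictly larger likelihood than $G$. Fix $u\in(1/2,1)$ and put $\theta_u=(1-u)\theta(G)+u\theta(G^\Delta)$. By Lemma 2 and Chebyshev's inequality, with probability tending to one under $Q^N_{\theta_u}$,
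$$\log\frac{Q_G^N}{Q_{\theta_u}^N}=-4u^2s_\Delta+o(s),\qquad\log\frac{Q_{G^\Delta}^N}{Q_{\theta_u}^N}=-4(1-u)^2s_\Delta+o(s).$$
This is uniform in $G$ and $\Delta$, because both variances are $O(s)$. Two facts follow. First, $\mathcal L_\Delta$ has probability tending to one under $Q^N_{\theta_u}$. Second, every event with that property has $\mathbb P_G$-probability at least $e^{-4u^2s_\Delta-o(s)}$.

*Lower bound from isolated errors.* Letting $u\downarrow1/2$ gives $\mathbb P_G(\mathcal L_{\{i\}})\ge e^{-s_{ip}(G)-o(s)}$, uniformly in $G$ and $i$. On this event, the Bayes rule for $g_{ip}$ that is told all other entries of $G$ makes an error. Averaging over $G$ and $i$ gives $B\ge e^{-o(s)}\Gamma$.

*Lower bound from exchanges.* Let $G\in\mathcal T_p$ and $\Delta=\{i,l\}$, with $p\notin\Delta$ and $g_{ip}\ne g_{lp}$. The second term of (9) is then $o(1)$, so $s_\Delta=2s+o(s)$. Under $Q^N_{\theta_u}$, Lemma 3(a) shows that $g_{ip}Z_i$ and $g_{lp}Z_l$ have mean $4s(1/2-u)+o(s)$ and variance $O(s)$. Hence
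$$\mathcal S_\Delta=\mathcal L_\Delta\cap\mathcal E_i\cap\mathcal E_l$$
has probability tending to one under $Q^N_{\theta_u}$. Letting $u\downarrow1/2$ gives $\mathbb P_G(\mathcal S_\Delta)\ge e^{-2s-o(s)}$, uniformly over such $G$ and $\Delta$.

We finish with the second moment method. Take a set $\Lambda$ of $\ell=\min(P-1,\lfloor e^s\rfloor)$ indices other than $p$. With probability tending to one, $G\in\mathcal T_p$ and each sign occurs at least $\ell/3$ times among the $g_{lp}$, $l\in\Lambda$. For such $G$, let $X$ count the pairs $\Delta\subset\Lambda$ of opposite signs for which $\mathcal S_\Delta$ occurs.

Two pairs together involve $d=2$, $3$ or $4$ indices, and both events occur only if all $d$ corresponding events $\mathcal E_i$ do. By Lemma 3(b) and $\ell\le e^s$,
$$\mathbb E_GX\ge\ell^2e^{-2s-o(s)},\qquad\mathbb E_GX^2\le e^{o(s)}\sum_{d=2}^4(\ell e^{-s})^d\le\ell^2e^{-2s+o(s)}.$$
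Thus $\mathbb P_G(X>0)\ge(\mathbb E_GX)^2/\mathbb E_GX^2\ge\ell^2e^{-2s-o(s)}$.

Consider estimating the block $\Lambda\times\{p\}$ when the rest of $G$ is revealed. Maximum likelihood minimizes the probability of a wrong block, and it is wrong whenever $X>0$. So the rule $(\operatorname{sign}m_{lp})_{l\in\Lambda}$ also makes at least one error with probability at least $\ell^2e^{-2s-o(s)}$. A union bound over its $\ell$ entries gives
$$B\ge\ell e^{-2s-o(s)}=e^{-o(s)}\min(e^{-s},Pe^{-2s}).$$
Since $M\ge2B$, the two lower bounds complete the proof of (5). ∎

## Appendix D: Proof of Corollaries

*Corollary 1.* Here $s\sim\gamma\log P$, so part (iii) gives
$$E(\gamma)=\min\{\max(\gamma,2\gamma-1),\,(1+\rho)\gamma\}.$$
This is the stated function. It is strictly increasing and equals $2$ at $\gamma_*$. Since $B$ and $f(J)$ differ by a bounded factor, $P^2B=P^{2-E(\gamma)+o(1)}$. ∎

*Corollary 2.* Take a graph in which column $2$ is full and every other column has $\lfloor P/2\rfloor$ edges. As $P\to\infty$, the profile $v_1$ tends to its value at $\theta\equiv1/2$, while $v_2(t)$ tends to a strictly larger value for $t\ge2$. Considering the edge $(1,2)$ gives $\limsup I_{\min}<(1+\rho)\alpha<2\alpha$.

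Let $F$ be the expression in braces in (5). For fixed large $P$ and $N\to\infty$,
$$\frac{\log f(J)}N\to\log\varepsilon_*,\qquad\frac{\log F}N\to-\frac{\kappa^2I_{\min}}{8P^2}.$$
Choose $N=N(P)\ge P^3$ so that both quantities are within $P^{-3}$ of their limits. By (5) they differ by $o(P^{-2})$, which proves the formula for $\varepsilon_*$.

For the explicit limit, let $w(t)=P^{-1}\sum_pv_p(t)$. By (4),
$$\sigma^2+\tau^2q\,w(t)\le v_p(t+1)\le\sigma^2+\tau^2h\,w(t),$$
and so $w(t)\le\bar v(t)$. For $t=1$ we get $a_{ipr}\ge a_r^*$ directly. For $t\ge2$ we get $a_{ipr}\ge\phi(w(t-1))$, where
$$\phi(x)=\frac{\tau^2(\sigma^2+\tau^2qx)}{\sigma^2+\tau^2h(\sigma^2+\tau^2hx)} .$$
The derivative of $\phi$ has the sign of $q-\tau^2h\kappa\le0$. Hence $a_{ipr}\ge\phi(\bar v(t-1))=a_r^*$ for every graph and edge. Equality holds in the limit, for all $r$ at once, at the edge $(1,2)$ of the graph whose first column is empty and whose other columns are full. ∎
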